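\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cut}{\mathrm{Cut}}

\title{\textbf{Which Geometries Fit in an RKHS?\\ Triplet Comparisons and the Injectivity Radius}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear metric learning answers the query ``\textit{is $x$ closer to $y$ or to $z$?}'' by mapping items into a Hilbert space, and it assumes that some such map agrees with the true comparisons. On a finite set this always holds. We determine when it holds on a curved space of items. First, every smooth nondegenerate dissimilarity on a compact set has exactly the same triplet comparisons as a kernelized metric of finite trace norm. This covers bounded sets of positive definite matrices with their geodesic distance, and it gives almost parametric learning rates from noiseless triplets. Second, on a closed Riemannian manifold, a Lipschitz embedding that reverses no triplet can resolve distances up to the injectivity radius and no further. So a Lipschitz embedding that preserves all triplets exists if and only if the injectivity radius equals the diameter, that is, the manifold is a Blaschke manifold. Third, for analytic manifolds of dimension at least three other than homotopy spheres, the same classification holds for all measurable embeddings. In particular, no kernel and no network of any width represents the triplets of a flat torus of dimension at least two, or of a Grassmannian of rank at least two.
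\end{abstract}

\section{Introduction}

Comparative judgments are a standard way to learn how items relate to each other, in psychology as well as in retrieval and recommendation. In many of these applications the items vary continuously and have a geometry of their own. Hue and orientation form a torus, poses form a rotation group, subspaces form a Grassmannian, and covariance descriptors form a cone of nonpositive curvature. If $\rho$ is the dissimilarity that people use, then the ideal answer to a triplet query with head $x$ is
\[
\operatorname{sign}\big(\rho(x,y)-\rho(x,z)\big).
\]
A metric learning method predicts this answer by
\[
\operatorname{sign}\big(\|F(x)-F(y)\|^2-\|F(x)-F(z)\|^2\big)
\]
for a learned map $F$ into a Hilbert space. In deep metric learning, $F$ is a network. In the kernelized framework of Tatli, Chen, Mason, Nowak and Vinayak \cite{TCM}, $F=L\phi$, where $\phi$ is the feature map of a reproducing kernel Hilbert space (RKHS) and $L^\dagger L$ has bounded Schatten norm.

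Tatli et al.\ show that empirical risk minimization competes with the best metric in this class. They assume that some kernelized metric agrees with the more likely answer to every triplet, and their first simulation takes the truth to be a geodesic distance. Their analysis does not say when the assumption is true. Finite examples cannot settle this, since on a finite set every dissimilarity is represented by a small perturbation of a regular simplex. One might hope that infinitely many dimensions do the same for a continuum. One might equally fear that curvature rules it out, as it does for geodesic Gaussian kernels \cite{FLH}.

We show that curvature is not an obstacle. The obstacle is a pair of items joined by two different shortest paths.

\textbf{Our Contributions:}
\begin{itemize}
\item We prove that every smooth nondegenerate dissimilarity on a compact set is triplet-equivalent to a kernelized metric of finite trace norm (Theorem~\ref{thm:exist} and Proposition~\ref{prop:trace}). Under a mild condition on near-ties, a semidefinite program learns it from a set $\cS$ of noiseless triplets with error $O(|\cS|^{-1+\eta})$ for every $\eta>0$.
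\item We characterize the closed Riemannian manifolds whose triplets are represented by a Lipschitz embedding. They are exactly the Blaschke manifolds. On every closed manifold, the largest distance that such an embedding can resolve without reversing a triplet is exactly the injectivity radius (Theorem~\ref{thm:lip}).
\item We extend the characterization to all measurable embeddings, for analytic manifolds of dimension at least three that are not homotopy spheres. The obstruction also applies to approximate solutions: as the triplet error tends to zero, the margin tends to zero on a fixed set of triplets (Theorem~\ref{thm:rough}).
\end{itemize}

\subsection{Related Works}

Generalization bounds for learning from triplets are known for a fixed set of items \cite{JJN}, for linear metrics \cite{MJN} and for kernelized metrics \cite{TCM}. A second line of work asks whether comparisons determine the geometry, in Euclidean space \cite{KvL,AC}, on spheres \cite{CAC} and in geodesic spaces \cite{LG}. These are uniqueness results, and our question is existence. For finite sets existence is automatic, and the issue is the dimension needed \cite{BL,ACL}.

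Schoenberg and von Neumann studied which functions of a distance embed in Hilbert space \cite{Sch,vNS}. On spheres, many positive definite functions of the geodesic distance are known \cite{Gne}. On general manifolds, the results we know of concern particular families of functions. The geodesic Gaussian kernel is positive definite at all bandwidths only on flat spaces \cite{FLH,JHS}, and at no bandwidth on a closed manifold that is not simply connected \cite{Li}. Such a manifold is also not of negative type \cite{HKM}. The result closest to our negative ones is due to Venet \cite{Ven}, who showed that no positive power of the distance on a cylinder embeds in Hilbert space. Triplets allow every increasing function, including singular and discontinuous ones, so these results do not decide our question. Heat kernels and Riemannian Mat\'ern kernels \cite{BBG,BTMD} are always positive definite, but in general they are not functions of the distance.

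Chirvasitu \cite{Chi} gave evidence that compact Riemannian manifolds have continuous maps into Euclidean spaces that preserve equality and inequality of distances. Along a diameter, such a map transforms distances by a continuous injective function, so it preserves triplets. Theorem~\ref{thm:rough} shows that for generic metrics in dimension at least three there is no such map, even into Hilbert space.

Our proofs borrow several classical ideas. Theorem~\ref{thm:exist} combines Nash's embedding theorem \cite{Nas} with a perturbation argument in the style of G\aa rding's inequality. The test measures for Theorem~\ref{thm:rough} have the shape of Knapp's example in harmonic analysis \cite{Ste}. The use of subanalytic sets for cut loci is due to Buchner \cite{Buc}, and we use an index argument of Bott and Samelson \cite{Bes}.

\section{Problem Setting}

Items are points of a connected smooth manifold $M$ of dimension $n$. When a kernel is involved, $M$ is a submanifold of a feature space $\R^p$, possibly an open subset. A \emph{dissimilarity} is a continuous symmetric function $\rho:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal and is smooth near it, and such that the Hessian of $\rho(x,\cdot)$ at $x$ is positive definite for every $x$. No triangle inequality is required. The main example is $\rho=d^2$, where $d$ is the geodesic distance of a Riemannian metric.

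An \emph{embedding} is a Borel map $F$ into the Hilbert space $\ell^2$. We write
\[
D_F(x,y)=\|F(x)-F(y)\|^2,\qquad \Delta_F(x,y,z)=D_F(x,y)-D_F(x,z),
\]
and $\Delta_\rho(x,y,z)=\rho(x,y)-\rho(x,z)$. The embedding \emph{reverses} a triplet if $\Delta_F\Delta_\rho<0$, and \emph{ties} it if $\Delta_F=0$. It is \emph{triplet-preserving} if
\[
\rho(x,y)<\rho(x,z)\quad\Longrightarrow\quad D_F(x,y)<D_F(x,z).
\]
When the labels favor the true comparison, the assumption in \cite{TCM} requires some map $L\phi$ to be triplet-preserving.

Now let $M$ be a closed (compact, without boundary) Riemannian manifold, with $\rho=d^2$. Let $SM$ be the unit tangent bundle, and let $\gamma_u$ be the geodesic with initial velocity $u\in SM$. The \emph{cut time} $\tau(u)$ is the last time up to which $\gamma_u$ is a shortest path. It is continuous in $u$. The \emph{cut locus} $\Cut(x)$ consists of the points $\gamma_u(\tau(u))$ with $u\in S_xM$. With $e(x)=\max_y d(x,y)$, we set
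\[
\inj=\min_{SM}\tau,\qquad \rad=\min_M e,\qquad \diam=\max_M e=\max_{SM}\tau .
\]
Thus $\inj\le\rad\le\diam$, and $\rad=\diam$ on homogeneous spaces.

The manifold is \emph{Blaschke} if $\inj=\diam$. Round spheres and the standard projective spaces are Blaschke, and Blaschke's conjecture says that there are no other examples. All geodesics of a Blaschke manifold are closed, and every Blaschke metric on a sphere is round \cite{Bes,Yan}.

We address three questions:
\begin{enumerate}
\item Which dissimilarities have a triplet-preserving embedding of the kind used in practice?
\item When there is none, does it help to allow an arbitrary feature map, or a small fraction of mistakes?
\item When there is one, how well can it be learned?
\end{enumerate}
Section~\ref{sec:main} treats the first two, and Section~\ref{sec:practical} treats the third. All proofs are in Appendix~\ref{app:proofs}.

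\section{Kernelized Metrics on Curved Spaces}\label{sec:main}

\subsection{Theoretical Guarantees for Smooth Dissimilarities}

Our first result says that an embedding can order all pairs correctly throughout the range in which the dissimilarity is smooth.

\begin{theorem}\label{thm:exist}
Let $\rho$ be a dissimilarity on $M$, let $X\subset M$ be compact, and let $R\in(0,\infty]$. Suppose that $\rho$ is smooth near every $(x,y)\in X\times X$ with $\rho(x,y)<R$. Then for every $m\ge1$ there are a $C^m$ map $F$ from a neighborhood of $X$ into $\ell^2$ and a continuous nondecreasing function $g$, strictly increasing on $[0,R)$, such that
\[
\|F(x)-F(y)\|^2=g(\rho(x,y))\qquad\text{for all }x,y\in X .
\]
If $R=\infty$, then $g(t)-t$ can be taken nondecreasing. In this case $F$ is triplet-preserving on $X$ and $|\Delta_F|\ge|\Delta_\rho|$.
\end{theorem}

There is no condition on curvature. At small scales $\rho$ is close to a squared Euclidean distance. So a suitable sum of narrow bump functions of $\rho$ is positive definite, and it dominates a Sobolev kernel. A Sobolev kernel in turn dominates a small multiple of any smooth kernel. We can therefore add a smooth decreasing function of $\rho$, which orders the distant pairs.

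\subsection{The Injectivity Radius}

On a closed manifold, $d^2$ is smooth at distances below the injectivity radius. The next theorem shows that no Lipschitz embedding can go further. Lipschitz embeddings include all networks with Lipschitz activations. They also include $L\phi$ for every bounded $L$, when the kernel is Gaussian, polynomial, or any other $C^2$ kernel.

\begin{theorem}\label{thm:lip}
Let $M$ be a closed Riemannian manifold.
\begin{enumerate}[label=(\alph*)]
\item A Lipschitz embedding that reverses no triplet ties every triplet with $d(x,y)\ge\inj$ and $d(x,z)\ge\inj$.
\item For every $m\ge 1$, some $C^m$ embedding reverses no triplet and satisfies $D_F(x,y)<D_F(x,z)$ whenever $d(x,y)<\min\{d(x,z),\inj\}$.
\end{enumerate}
Consequently, $M$ has a Lipschitz triplet-preserving embedding if and only if $M$ is Blaschke.
\end{theorem}

To see why (a) holds, suppose that $D_F=g(d)$ and that two shortest paths of length $r$ join $x$ to $y$. Move $x$ and $y$ inward by $\delta$ along path $i$ to get $x_i$ and $y_i$. The crossed pairs $(x_1,y_2)$ and $(x_2,y_1)$ are farther apart than the matched pairs by an amount of order $\delta$. Hence
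\[
\langle F(x_1)-F(x_2),\,F(y_1)-F(y_2)\rangle\gtrsim\delta\, g'(r).
\]
For Lipschitz $F$ the left side is $O(\delta^2)$, so $g'(r)=0$.

\subsection{Arbitrary and Approximate Embeddings}

The argument above leaves room for rough feature maps. It also leaves room for learned maps whose Lipschitz constants grow with the sample size. We treat both at once. Draw $x,y,z$ independently from the normalized volume of $M$, and let
\[
\err(F)=\Pr(\Delta_F\Delta_\rho<0).
\]
There are always embeddings that answer all but an arbitrarily small fraction of triplets correctly: partition $M$ into small cells and represent one point from each. The question is how large a margin they can have.

We say that $M$ \emph{collapses} on a set $\cT$ of triplets if every sequence of embeddings $F_\nu$ with values in the unit ball satisfies
\[
\err(F_\nu)\to0\quad\Longrightarrow\quad \E\big[\,|\Delta_{F_\nu}|\,\mathbf 1_{\cT}\big]\to0 .
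\]

\begin{theorem}\label{thm:rough}
Let $M$ be a closed Riemannian manifold of dimension $n$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $n\ge3$, and that $M$ is real analytic and not homotopy equivalent to a sphere. Then $M$ has a triplet-preserving embedding if and only if it is Blaschke. If it is not Blaschke, it collapses on a set of positive probability.
\item Suppose that $n\ge3$, that $M$ is real analytic, and that the set of $u\in SM$ whose cut point is conjugate with multiplicity at least $n-2$ has empty interior. Then $M$ collapses on
\[
\cT_{\rm far}=\{(x,y,z):\ d(x,y),\,d(x,z)\in(\inj,\rad)\}.
\]
The same conclusion holds for every flat torus of dimension two.
\item On every closed smooth manifold of dimension $n\ge3$, spheres included, there is a $C^\infty$-open and dense set of metrics that collapse on a set of positive probability and have no triplet-preserving embedding.
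\end{enumerate}
\end{theorem}

The hypothesis of (b) holds for analytic manifolds with $n\ge3$ and no conjugate points, such as flat and hyperbolic ones.

The main step is to obtain regularity from the triplets alone. We replace each of the four points above by a two-dimensional disc of radius about $\sqrt\delta$ and average $F$ over it. The discs are small enough that crossed pairs are still farther apart than matched pairs. They are large enough that two parallel discs have averages within $o(\sqrt\delta)$ of each other, however rough $F$ is. The inner product is then $o(\delta)$, which is all that the argument needs. Two parallel discs need three dimensions.

\section{Practical Implications}\label{sec:practical}

We first place the embedding of Theorem~\ref{thm:exist} in the model classes of \cite{TCM}.

\begin{prop}\label{prop:trace}
Let $\phi$ be the feature map of a Mat\'ern kernel on $\R^p$, of any smoothness. Under the hypotheses of Theorem~\ref{thm:exist}, with $M$ a submanifold of $\R^p$, one can take $F=L\phi$ on $X$ with $\|L^\dagger L\|_{S_1}<\infty$.
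\end{prop}

So a single kernel satisfies the assumption of \cite{TCM} for all smooth dissimilarities on compact sets. The smoothness of $F$ also gives rates whose exponents do not depend on the dimension.

\begin{corollary}\label{cor:rate}
Let $X\subset\R^p$ be compact, and let $\rho$ be an everywhere smooth dissimilarity on a neighborhood of $X$. Draw a set $\cS$ of triplets independently from a distribution on $X^3$ with $\Pr(|\Delta_\rho|\le t)=O(t^a)$ for some $a>0$, and label them by $\operatorname{sign}\Delta_\rho$. Count ties as mistakes, and fix $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item Misclassification probability $\varepsilon$ is attained by an embedding of dimension $O(\varepsilon^{-\eta})$.
\item Use the polynomial kernel $(1+\langle x,y\rangle)^q$ with $q=\lceil|\cS|^{\eta/(3p)}\rceil$. With probability tending to one, some kernelized metric classifies all of $\cS$ correctly, and every such metric has misclassification probability $O(|\cS|^{-1+\eta})$.
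\end{enumerate}
\end{corollary}

Finding the metric in (b) is a semidefinite feasibility problem of size polynomial in $|\cS|$. It is the finite-dimensional program of \cite{TCM} with the hinge loss and no norm constraint. The implied constants depend on $\rho$, $X$, $\eta$ and the distribution, and we do not claim that they are small.

Theorem~\ref{thm:rough} has the opposite consequence for the manifolds in part (b). Fix a bounded kernel, a bound on a Schatten norm of $L^\dagger L$, and a Lipschitz loss. If the triplet errors of a sequence of metrics in this class tend to zero, then their loss on $\cT_{\rm far}$ tends to that of the zero metric. So at a fixed norm, a metric can keep a margin on far triplets only by reversing a fixed positive fraction of all triplets.

\section{Examples}

Many item spaces used in applications are compact symmetric spaces. For these the classification has no exceptions.

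\begin{corollary}\label{cor:sym}
A compact Riemannian symmetric space has a triplet-preserving embedding if and only if it has rank one.
\end{corollary}

Table~\ref{tab:examples} lists some cases. The spiral used in \cite{TCM} is isometric to an interval, so it lies on the positive side.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Items and dissimilarity & Embedding\\ \midrule
Compact set in hyperbolic space & $C^m$ for every $m$\\
Compact set of positive definite matrices, affine-invariant distance & $C^m$ for every $m$\\
Compact set in a regular minimal exponential family, symmetrized KL & $C^m$ for every $m$\\
Round sphere, projective space, $SO(3)$ & $C^m$ for every $m$\\
Ellipsoid of dimension at least two that is not round & No Lipschitz one\\
Flat torus of dimension at least two & None\\
Grassmannian of $k$-planes in $\R^l$, $2\le k\le l-2$ & None\\
$SO(l)$ with $l\ge4$, and $SO(3)\times SO(3)$ & None\\
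Closed hyperbolic manifold of dimension at least three & None\\ \bottomrule
\end{tabular}
\caption{Existence of a triplet-preserving embedding into Hilbert space. Groups carry bi-invariant metrics.}
\label{tab:examples}
\end{table}

The set on which the margin collapses can be almost everything. On the torus $\R^{10}/\mathbb Z^{10}$ we have $\inj=1/2$, and a ball of this radius has volume $\pi^5/(120\cdot2^{10})<0.0025$. Hence $\cT_{\rm far}$ contains more than $99.5\%$ of all triplets.

\section{Conclusions and Future Work}

Kernelized metrics represent the triplets of every smooth dissimilarity on a compact set, whatever its curvature. On a closed manifold, Lipschitz embeddings represent the geodesic triplets exactly up to the injectivity radius. In dimension three and higher, arbitrary embeddings typically cannot represent all triplets either. Representing such data exactly requires a different distance on the embedding space, and a richer feature map does not help.

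The classification for Lipschitz embeddings is complete, and the one for arbitrary embeddings is not. We do not decide the latter for general surfaces, for smooth metrics that are neither analytic nor generic, or for the special spheres described in Appendix~\ref{app:discussion}. We also give no rate for the collapse of the margin. Such a rate would quantify how fast the norm of a learned metric must grow as its triplet error falls.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:exist}}

In this subsection $\mu$ is a finitely supported signed measure on $\R^N$, with Fourier transform $\hat\mu$. For a kernel $K$ we write $K[\mu]=\iint K\,d\mu\,d\mu$.

\begin{lemma}\label{lem:dom}
Let $q>N/4$ be an integer. Let $K$ be smooth on $\R^N\times\R^N$ and zero for $|x-y|>b$, with all derivatives of order at most $4q$ bounded by $\alpha$. Then
\[
|K[\mu]|\le C(N,q,b)\,\alpha\int|\hat\mu(\xi)|^2(1+|\xi|^2)^{-2q}\,d\xi .
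\]
\end{lemma}

\begin{proof}
Let $\Lambda=(1-\sum_i\partial_i^2)^q$ and $f=\Lambda^{-1}\mu$. This is a finite combination of translates of a Bessel kernel, so $f\in L^1\cap L^2$. Integration by parts gives $K[\mu]=\iint(\Lambda_x\Lambda_yK)f(x)f(y)\,dx\,dy$. Since $|\Lambda_x\Lambda_yK|\le C\alpha\mathbf 1_{|x-y|\le b}$, Young's inequality bounds this by $C\alpha\|f\|_2^2$. Plancherel's theorem finishes the proof.
\end{proof}

\textbf{Step 1: Passing to Euclidean space.}
Half the Hessian of $\rho$ on the diagonal is a Riemannian metric. Shrink $M$ to a relatively compact neighborhood of $X$. By Nash's theorem \cite{Nas}, we may regard $M$ with this metric as a Riemannian submanifold of some $\R^N$. The functions $\rho(x,\cdot)$ and $|x-\cdot|^2$ on $M$ then have the same value, gradient and Hessian at $x$. So $E(x,y)=\rho(x,y)-|x-y|^2$ is symmetric, smooth near the diagonal, and locally $O(|x-y|^3)$.

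Let $P$ be a smooth retraction onto $M$ from an open neighborhood $V\subset\R^N$. Choose cutoffs with values in $[0,1]$: a function $\chi\in C_c^\infty(V)$ equal to $1$ on $X$, and an even function $\chi_0\in C_c^\infty(\R^N)$ equal to $1$ near $0$. Set
\[
\tilde E(x,y)=\chi(x)\chi(y)\chi_0(x-y)E(Px,Py),\qquad \tilde\rho(x,y)=|x-y|^2+\tilde E(x,y).
\]
If the support of $\chi_0$ is small enough, then $\tilde E\in C_c^\infty(\R^{2N})$ and $\tilde\rho\ge|x-y|^2/2$. The derivatives of $\tilde E$ of order at most two vanish on the diagonal. Also $\tilde\rho=\rho$ on all sufficiently close pairs in $X$.

\textbf{Step 2: A coercive function of $\tilde\rho$.}
Let $\Phi$ be the self-convolution of a nonzero, nonnegative, smooth, radially nonincreasing function supported in $|z|\le1/2$. Then $\Phi(z)=\varphi(|z|^2)$, where $\varphi$ is smooth and nonincreasing on $[0,\infty)$ and vanishes on $[1,\infty)$. The transform $\hat\Phi$ is a nonnegative Schwartz function with $\hat\Phi(0)>0$.

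Fix $s>m+N/2$ and an integer $q>s/2$. With $\omega_j=2^{-j(2s-N)}$, define
\[
K_0(x,y)=\sum_{j\ge J}\omega_j\,\varphi(4^j|x-y|^2),\qquad
K_1(x,y)=\sum_{j\ge J}\omega_j\,\varphi(4^j\tilde\rho(x,y)),
\]
and put $Q_J[\mu]=\int|\hat\mu(\xi)|^2(4^J+|\xi|^2)^{-s}d\xi$. The constants in this step do not depend on $J$. Splitting the sum at $2^j=|\xi|$ gives two geometric series, and so
\begin{equation}\label{eq:dyadic}
\sum_{j\ge J}4^{-js}(1+4^{-j}|\xi|^2)^{-2q}\le C(4^J+|\xi|^2)^{-s}.
\end{equation}
The Fourier transform of the translation-invariant kernel $K_0$ is $\sum_{j\ge J}4^{-js}\hat\Phi(2^{-j}\xi)$. It is bounded above using \eqref{eq:dyadic}. For a lower bound, fix a ball around $0$ on which $\hat\Phi\ge\hat\Phi(0)/2$, and keep only the first $j\ge J$ for which $2^{-j}\xi$ lies in that ball. This gives
\[
c\,Q_J[\mu]\le K_0[\mu]\le C\,Q_J[\mu].
\]

The $j$th term of $K_1-K_0$ is $\omega_jH_j(2^jx,2^jy)$, where
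\[
H_j(x,y)=\varphi\big(|x-y|^2+4^j\tilde E(2^{-j}x,2^{-j}y)\big)-\varphi(|x-y|^2).
\]
This kernel vanishes for $|x-y|>2$. On $|x-y|\le2$, a derivative of order $i$ of $4^j\tilde E(2^{-j}x,2^{-j}y)$ is $O(4^j2^{-ji}2^{-j\max(3-i,0)})=O(2^{-j})$. Hence the derivatives of $H_j$ of order at most $4q$ are $O(2^{-j})$. Apply Lemma~\ref{lem:dom} to $H_j$ and the image of $\mu$ under $x\mapsto2^jx$. Together with \eqref{eq:dyadic}, this gives
\[
|(K_1-K_0)[\mu]|\le C\sum_{j\ge J}2^{-j}4^{-js}\int|\hat\mu(\xi)|^2(1+4^{-j}|\xi|^2)^{-2q}d\xi\le C\,2^{-J}Q_J[\mu].
\]

Now fix $J$ so large that this error is at most $cQ_J[\mu]/2$. There are then constants $c_1,C_1>0$ with
\[
c_1\|\mu\|_{H^{-s}}^2\le K_1[\mu]\le C_1\|\mu\|_{H^{-s}}^2 .
\]
For large $J$ we also have $K_1=k_1(\rho)$ on $X\times X$, where $k_1(t)=\sum_{j\ge J}\omega_j\varphi(4^jt)$. Indeed, $\tilde\rho=\rho$ on close pairs, and both sides vanish on the other pairs by compactness. The function $k_1$ is continuous and nonincreasing.

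\textbf{Step 3: Ordering the distant pairs.}
A symmetric function that is smooth near $X\times X$ agrees on $X\times X$ with a symmetric kernel in $C_c^\infty(\R^{2N})$: compose it with $P\times P$ and cut it off. By Lemma~\ref{lem:dom}, the quadratic form of such a kernel is at most a constant times $\|\mu\|_{H^{-s}}^2$ in absolute value.

If $R=\infty$, apply this to $\rho$ and let $k_2(t)=-\beta t$ with $\beta>0$ small.

If $R<\infty$, choose smooth functions $\psi_l$, $l\ge1$, that are strictly decreasing on $[0,(1-2^{-l})R]$ and zero beyond it. Each $\psi_l(\rho)$ is smooth near $X\times X$. Let $k_2=\sum_l\beta_l\psi_l$. Choose the $\beta_l>0$ so small that this series and the series of extended kernels converge uniformly, and that the constants bounding their quadratic forms sum to at most $c_1$.

In both cases $k_2(\rho)$ is the restriction to $X\times X$ of a symmetric kernel $K_2$ with $|K_2[\mu]|\le c_1\|\mu\|_{H^{-s}}^2$. So $K=K_1+K_2$ satisfies $0\le K[\mu]\le C\|\mu\|_{H^{-s}}^2$. Finitely supported measures are dense in $H^{-s}(\R^N)$, so $K[\mu]=\|T\mu\|^2$ for a bounded operator $T:H^{-s}\to\ell^2$.

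Let $F(x)=T\delta_x$. This map is $C^m$, because $x\mapsto\delta_x\in H^{-s}$ is $C^m$ when $s>m+N/2$. With $k=k_1+k_2$, we have $D_F=2k(0)-2k(\rho)$ on $X\times X$, which has the required form. If $R=\infty$, divide $F$ by $\sqrt{2\beta}$ to make $g(t)-t$ nondecreasing. \qed

\subsection{Proof of Theorem \ref{thm:lip}}

In this subsection and the next, $M$ is a closed Riemannian manifold. If $n=1$, then $M$ is a circle and part (a) is trivial, so we assume $n\ge2$. We use standard facts about geodesics \cite{Sak}.

The \emph{inward tangents} of a shortest geodesic from $x$ to $y$ are its initial unit velocity $v$ at $x$ and the negative $w$ of its final unit velocity at $y$. Varying this geodesic gives, for small $a\in T_xM$ and $b\in T_yM$,
\begin{equation}\label{eq:fv}
d(\exp_xa,\exp_yb)\le d(x,y)-\langle v,a\rangle-\langle w,b\rangle+C(|a|^2+|b|^2).
\end{equation}
The constant is uniform as long as $d(x,y)$ is bounded away from zero.

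The first lemma says that a symmetric function that reverses no triplet is locally a function of the distance. Let $\Omega=\{(x,r):0<r<e(x)\}$.

\begin{lemma}\label{lem:radial}
Let $D\in L^\infty(M\times M)$ be symmetric, and suppose that
\begin{equation}\label{eq:mono}
D(x,y)\le D(x,z)\quad\text{for almost every $(x,y,z)$ with }d(x,y)<d(x,z).
\end{equation}
Then $D(x,y)=G(x,d(x,y))$ almost everywhere, for a bounded function $G$ that is nondecreasing in its second argument and satisfies $\nabla_xG=0$ on $\Omega$ as a distribution. If $D$ is continuous, then $G$ can be taken continuous on $\{0\le r\le e(x)\}$, and it is locally constant in $x$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $G(x,r)$ be the essential supremum of $D(x,\cdot)$ over the open ball of radius $r$ around $x$. For almost every $(x,z)$ we have
\[
G(x,d(x,z))\le D(x,z)\le G(x,d(x,z)+).
\]
The function $G(x,\cdot)$ has countably many jumps, and polar coordinates show that the law of $d(x,\cdot)$ is absolutely continuous. Hence $D=G(x,d)$ almost everywhere.

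Given $(x_0,r_0)\in\Omega$, choose $u_0\in S_{x_0}M$ with $\tau(u_0)>r_0$. Near $(x_0,\gamma_{u_0}(r_0))$, the relation $y=\exp_x(ru)$ makes $(x,r,u)$ smooth coordinates on $M\times M$. Here $u\in S^{n-1}$ is written in a local orthonormal frame $X_1,\dots,X_n$.

Let $V_i$ be the vector field that fixes $y$ and moves $x$ along the projection of $X_i$ onto $u^\perp$. Its flow preserves $y$ and $d(x,y)$. By symmetry $D=G(y,d)$ almost everywhere, so $V_iD=0$. In the new coordinates $D=G(x,r)$ and $V_ir=0$, so
\[
\sum_j(\delta_{ij}-u_iu_j)\,(X_jG)(x,r)=0\qquad\text{for every }i.
\]
Average over $u$ against a smooth probability density supported near $u_0$. The matrix $\E[uu^T]$ has trace one and rank at least two, so $I-\E[uu^T]$ is invertible. Hence every $X_jG$ vanishes near $(x_0,r_0)$.

If $D$ is continuous, then \eqref{eq:mono} holds everywhere. Moving $y$ slightly toward $x$ extends it to the case $d(x,y)=d(x,z)$. So $D$ factors through the quotient map $(x,y)\mapsto(x,d(x,y))$, and this gives a continuous version of $G$.
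\end{proof}

\begin{lemma}\label{lem:corner}
Let $x$ and $y$ be joined by two distinct shortest geodesics, with inward tangents $(u_1,w_1)$ and $(u_2,w_2)$. There is $\kappa\in(0,1/4)$ such that, for $i\ne j$ and all small $a$, $b$ and $\delta>0$,
\[
d\big(\exp_x(a+\delta u_i),\exp_y(b+\delta w_j)\big)\ge d(\exp_xa,\exp_yb)-(2-4\kappa)\delta .
\]
\end{lemma}

\begin{proof}
The inward tangents $(v,w)$ of all shortest geodesics from $x$ to $y$ form a compact set. It does not contain $(u_i,w_j)$, because $v$ determines $w$ and $w_1\neq w_2$. So $\langle v,u_i\rangle+\langle w,w_j\rangle\le2-5\kappa$ on this set, for some $\kappa\in(0,1/4)$.

Let $x'=\exp_x(a+\delta u_i)$ and $y'=\exp_y(b+\delta w_j)$, and let $(v',w')$ be the inward tangents of a shortest geodesic between them. Apply \eqref{eq:fv} at $(x',y')$. In normal coordinates at $x$ and $y$, as $a,b,\delta\to0$,
\[
d(\exp_xa,\exp_yb)\le d(x',y')+\delta\big(\langle v',u_i\rangle+\langle w',w_j\rangle+o(1)\big).
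\]
Every limit point of $(v',w')$ lies in the compact set above. So the bracket is eventually at most $2-4\kappa$.
\end{proof}

We now prove (a). Let $F$ be $K$-Lipschitz and reverse no triplet. Let $G$ be the continuous function given by Lemma~\ref{lem:radial} for $D=D_F$, and write $g_x=G(x,\cdot)$. For any four points,
\begin{equation}\label{eq:four}
D(x_1,y_2)+D(x_2,y_1)-D(x_1,y_1)-D(x_2,y_2)=2\langle F(x_1)-F(x_2),F(y_1)-F(y_2)\rangle .
\end{equation}

\textbf{Step 1: $g_x$ is continuously differentiable.}
Let $\gamma:[0,T]\to M$ be a shortest geodesic starting at $x$, and let $0<r<T$. For $s<T-r$ we have $e(\gamma(s))>r$, so $G(\gamma(s),r)$ does not depend on $s$. By continuity,
\begin{equation}\label{eq:along}
D(\gamma(s),\gamma(t))=g_x(t-s)\qquad(0\le s\le t\le T).
\end{equation}
Take $T=e(x)$, and apply \eqref{eq:four} to $\gamma(0),\gamma(h)$ and $\gamma(r),\gamma(r+h)$. This gives
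\[
|g_x(r+h)+g_x(r-h)-2g_x(r)|\le2K^2h^2 .
\]
So $g_x+K^2r^2$ is convex and $g_x-K^2r^2$ is concave. Hence $g_x$ has a Lipschitz derivative on $[0,e(x)]$.

\textbf{Step 2: $g_x'$ vanishes at the cut times of $x$.}
Suppose that $x$ and $y$ are joined by distinct shortest geodesics $\gamma_1,\gamma_2$ of length $r$. Let $x_i=\gamma_i(\delta)$ and $y_i=\gamma_i(r-\delta)$. By \eqref{eq:along}, $D(x_i,y_i)=g_x(r-2\delta)$. For $i\ne j$, Lemma~\ref{lem:corner} gives
\[
D(x_i,y_j)\ge G\big(x_i,r-(2-4\kappa)\delta\big)=g_x\big(r-(2-4\kappa)\delta\big).
\]
The equality is \eqref{eq:along} along $\gamma_i$, which applies because $4\kappa<1$. By \eqref{eq:four},
\[
0\le g_x(r-2\delta+4\kappa\delta)-g_x(r-2\delta)\le4K^2\delta^2 ,
\]
so $g_x'(r)=0$.

By Bishop's theorem \cite{Bis}, the points joined to $x$ by at least two shortest geodesics are dense in $\Cut(x)$. Since $g_x'$ is continuous, it vanishes on $\tau(S_xM)$. This set is an interval with right endpoint $e(x)$.

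\textbf{Step 3: Reaching the injectivity radius.}
Fix $x$ and $r\in[\inj,e(x))$. Let $U$ be the component of $\{e>r\}$ that contains $x$. Its closure contains a point $x'$ with $r\in\tau(S_{x'}M)$. Indeed, if $U=M$, take a point at which $\tau$ attains its minimum. Otherwise take a boundary point of $U$, where $e(x')=r$.

For $0<s<r$, the connected set $\overline U$ lies in $\{e>s\}$, so $g_x(s)=g_{x'}(s)$. Therefore $g_x'(r)=g_{x'}'(r)=0$. Hence $g_x$ is constant on $[\inj,e(x)]$, which proves (a).

Part (b) is Theorem~\ref{thm:exist} with $X=M$, $\rho=d^2$ and $R=\inj^2$. If $\inj=\diam$, that embedding is triplet-preserving. If $\inj<\diam$, there is a triplet with $d(x,y)=\inj$ and $d(x,z)=\diam$, and (a) shows that it is tied. \qed

\subsection{Proof of Theorem \ref{thm:rough}}

Collapse on a set of positive probability rules out a triplet-preserving embedding $F$. To see this, compose $F$ with the feature map of the Gaussian kernel on $\ell^2$. The result takes values in the unit ball and has squared distances $2-2e^{-D_F}$. It reverses no triplet and ties almost none, so the constant sequence contradicts collapse.

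\subsubsection*{Reduction to limit kernels}

Call a symmetric $D\in L^\infty(M\times M)$ a \emph{limit kernel} if it satisfies \eqref{eq:mono} and the form
\[
\cE(\sigma,\sigma')=-\iint D\,d\sigma\,d\sigma'
\]
is positive semidefinite on absolutely continuous signed measures of total mass zero. To prove collapse on $\cT$, it suffices to show that every limit kernel satisfies $D(x,y)=D(x,z)$ almost everywhere on $\cT$.

Indeed, let $F_\nu$ take values in the unit ball, with $\err(F_\nu)\to0$. Every subsequence has a further subsequence along which $D_{F_\nu}$ converges weak-$*$ to some $D$. Positivity passes to the limit, because $-\iint D_{F_\nu}d\sigma\,d\sigma=2\|\int F_\nu\,d\sigma\|^2$. Let $\varsigma=\operatorname{sign}\Delta_\rho$, which is nonzero almost everywhere. The negative part of $\varsigma\Delta_{F_\nu}$ has mean at most $4\,\err(F_\nu)$, so $D$ satisfies \eqref{eq:mono}. For the same reason,
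\[
\E[|\Delta_{F_\nu}|\mathbf 1_\cT]=\E[\varsigma\Delta_{F_\nu}\mathbf 1_\cT]+o(1)\longrightarrow\E[\varsigma\,(D(x,y)-D(x,z))\mathbf 1_\cT]=0 .
\]

Fix a limit kernel $D$ from now on. Let $U\times I\subset\Omega$, where $U$ is connected and open and $I$ is an open interval. By Lemma~\ref{lem:radial}, there is a bounded nondecreasing function $g$ with $D(x,y)=g(d(x,y))$ for almost all pairs with $x\in U$ and $d(x,y)\in I$. We call $g$ the \emph{profile} on $U\times I$. We write $g_0$ for the profile on $M\times(0,\rad)$. Let $f(t)=g_0(t)-g_0(0+)$ for $t>0$, and $f(t)=0$ for $t\le0$. Thus $f(t)\to0$ as $t\to0$.

We will use the following bounds, valid for any nondecreasing $g$ and $h>0$:
\begin{equation}\label{eq:shift}
h\big(g(\beta)-g(\alpha+h)\big)\le\int_\alpha^\beta\big(g(t+h)-g(t)\big)\,dt\le h\big(g(\beta+h)-g(\alpha)\big).
\end{equation}

\begin{lemma}\label{lem:cont}
The function $g_0$ is continuous on $(0,\rad)$.
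\end{lemma}

\begin{proof}
Let $0<r<\rad$, and let $\gamma$ be a shortest geodesic of length $\rad$. Let $\mu_0,\mu_-,\mu_+$ be the uniform laws on the balls of radius $\varepsilon/4$ around $\gamma(0),\gamma(r-\varepsilon),\gamma(r+\varepsilon)$. Put $\sigma=\mu_+-\mu_-$ and $\sigma'=\mu_+-\mu_0$. As $\varepsilon\to0$, we have $\cE(\sigma,\sigma)\le2f(3\varepsilon)\to0$, while $\cE(\sigma',\sigma')$ stays bounded and $\cE(\sigma,\sigma')\to g_0(r+)-g_0(r-)$. By the Cauchy--Schwarz inequality this limit is zero.
\end{proof}

\subsubsection*{The disc test}

Call a pair $(x,y)$ at distance $r$ a \emph{crease} if the following two conditions hold.
\begin{itemize}
\item The points $x$ and $y$ are joined by at least two shortest geodesics.
\item There are two-dimensional subspaces $A\subset T_xM$ and $B\subset T_yM$, and a linear form $\ell$ on $A\times B$ that is nonzero on $\{0\}\times B$, such that
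\begin{equation}\label{eq:crease}
d(\exp_xa,\exp_yb)=r+\ell(a,b)+O(|a|^2+|b|^2)\qquad(a\in A,\ b\in B).
\end{equation}
\end{itemize}
At a crease we can increase the distance by moving $y$. So $(x,r)\in\Omega$, and $D$ has a profile $g$ near $(x,r)$.

\begin{lemma}\label{lem:disc}
At a crease, $g$ is differentiable at $r$ and $g'(r)=0$.
\end{lemma}

\begin{proof}
Let $(u_1,w_1)$ and $(u_2,w_2)$ be the inward tangents of two shortest geodesics. Comparing \eqref{eq:fv} with \eqref{eq:crease} shows that $\ell(a,b)=-\langle u_i,a\rangle-\langle w_i,b\rangle$ for both $i$. Hence
\begin{equation}\label{eq:orth}
u_1-u_2\perp A,\qquad w_1-w_2\perp B .
\end{equation}
Let $\lambda=\sqrt{\theta\delta}$, where the constant $\theta>0$ is chosen below and $\delta\to0$. Draw $a$ and $b$ uniformly from the discs of radius $\lambda$ in $A$ and $B$. Draw $\zeta$ and $\zeta'$ uniformly from the balls of radius $\delta^2$ in $T_xM$ and $T_yM$. All four are independent. Set
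\[
x_i=\exp_x(a+\delta u_i+\zeta),\qquad y_i=\exp_y(b+\delta w_i+\zeta').
\]
Let $\sigma$ be the law of $x_1$ minus the law of $x_2$, and let $\sigma'$ be the law of $y_1$ minus the law of $y_2$. Both are absolutely continuous and have mass zero, so
\begin{equation}\label{eq:cs}
2\,\cE(\sigma,\sigma')\le\cE(\sigma,\sigma)+\cE(\sigma',\sigma').
\end{equation}

\emph{The left side.} By \eqref{eq:fv}, Lemma~\ref{lem:corner} and \eqref{eq:crease}, for $i\neq j$,
\begin{align*}
d(x_i,y_i)&\le r+\ell(a,b)-2\delta+C(\lambda^2+\delta^2),\\
d(x_i,y_j)&\ge r+\ell(a,b)-(2-4\kappa)\delta-C(\lambda^2+\delta^2).
\end{align*}
The constants $C$ and $\kappa$ do not depend on $\theta$. Choose $\theta=\kappa/(2C)$, so that the error terms are at most $\kappa\delta$ for small $\delta$. Put $Z=r+\ell(a,b)-(2-\kappa)\delta$. Matched pairs are then at distance at most $Z$, and crossed pairs are at distance at least $Z+2\kappa\delta$. Therefore
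\[
\cE(\sigma,\sigma')\ge2\,\E\big[g(Z+2\kappa\delta)-g(Z)\big].
\]
The variable $\ell(a,b)/\lambda$ has a fixed continuous density that is positive at $0$. So for some $c>0$, the density of $\ell(a,b)$ is at least $c/\lambda$ on $[-2c\lambda,2c\lambda]$. Since $\delta=o(\lambda)$, the lower bound in \eqref{eq:shift} gives
\begin{equation}\label{eq:cross}
\cE(\sigma,\sigma')\ge4c\kappa\,\delta\cdot\frac{g(r+c\lambda)-g(r-c\lambda)}{\lambda}.
\end{equation}

\emph{The right side.} Let $(\tilde a,\tilde x_1,\tilde x_2)$ be an independent copy of $(a,x_1,x_2)$, and let $S=|a-\tilde a|^2$. In normal coordinates at $x$, the metric on a ball of radius $O(\lambda)$ is Euclidean up to a factor $1+O(\lambda^2)$. By \eqref{eq:orth} and $\lambda^4=O(\delta^2)$, it follows that
\[
|d(x_i,\tilde x_j)^2-S|\le C\delta^2\qquad\text{for all }i,j .
\]
In the plane, the annulus $\{t\le|z|^2\le t+h\}$ has area $\pi h$. So $S$ has density at most $\lambda^{-2}$ on $[0,4\lambda^2]$. Write $\bar f(t)=f(\sqrt{\max(t,0)})$. The points $x_i$ and $\tilde x_j$ are almost surely distinct, and the constant $g_0(0+)$ cancels. The upper bound in \eqref{eq:shift} gives
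\[
\cE(\sigma,\sigma)\le2\,\E\big[\bar f(S+C\delta^2)-\bar f(S-C\delta^2)\big]\le\frac{4C\delta^2}{\lambda^2}f(3\lambda)=\frac{4C}{\theta}\,\delta f(3\lambda)=o(\delta).
\]
The same bound holds for $\cE(\sigma',\sigma')$.

By \eqref{eq:cs} and \eqref{eq:cross}, $g(r+c\lambda)-g(r-c\lambda)=o(\lambda)$ as $\lambda\to0$. Since $g$ is monotone, this proves the lemma.
\end{proof}

Say that $M$ has a \emph{family of creases} if there are a product $U\times I\subset\Omega$ as above, with $I$ nonempty, and for every $r\in I$ a crease $(x,y)$ at distance $r$ with $x\in U$. In that case Lemma~\ref{lem:disc} shows that the profile of every limit kernel is constant on $I$. So $M$ collapses on
\[
\{(x,y,z):\ x\in U,\ d(x,y)\in I,\ d(x,z)\in I\},
\]
which is open and nonempty. It remains to find creases.

\subsubsection*{The cut locus of an analytic manifold}

Let $M$ be real analytic. For $u\in S_xM$, define
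\[
\Gamma(u)=\big(x,\gamma_u(\tau(u))\big),\qquad \iota(u)=-\dot\gamma_u(\tau(u)).
\]
The map $\iota$ is a continuous involution of $SM$ that preserves $\tau$ and swaps the two coordinates of $\Gamma$.

The geodesic flow on $SM\times[0,\diam]$ is analytic, and $d,\tau,\Gamma,\iota$ are defined from it by first-order formulas. They are therefore \emph{definable} in the o-minimal structure $\R_{\rm an}$. We use the following facts about definable sets and maps \cite{DM}.
\begin{itemize}
\item A definable set has finitely many components, and it is nowhere dense if it has empty interior.
\item A definable map on $SM$ is analytic, with locally constant rank, on an open dense definable set.
\item Taking the closure does not increase dimension, and the image of a map of rank at most $j$ has dimension at most $j$.
\item If every fiber of a definable subset of $M\times M$ over the first factor has dimension at least $j$, then the set has dimension at least $n+j$.
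\item A compact definable set of dimension at most one is a finite graph.
\end{itemize}

\begin{lemma}\label{lem:structure}
There is an open dense definable set $O\subset SM$ on which $\tau$ is smooth and $\Gamma$ has locally constant rank $2n-k(u)$, with $k(u)\ge1$, such that the following hold for $u\in O$. Write $(x,y)=\Gamma(u)$ and $r=\tau(u)$.
\begin{enumerate}[label=(\roman*)]
\item The multiplicity of $y$ as a conjugate point of $x$ along $\gamma_u$ is at least $k(u)-1$.
\item If $\nabla\tau(u)=0$, then $\gamma_u$ is $2r$-periodic and $\gamma_{-u}$ is a shortest path up to time $r$.
\item If $\nabla\tau(u)\ne0$ and $k(u)\le n-2$, then $M$ has a family of creases with $r\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an open dense definable $O$ on which $\tau$ is smooth and $\Gamma$ has locally constant rank. Replace it by $O\cap\iota O$. Then $\iota$ is a diffeomorphism of $O$, so both coordinates of $\Gamma$ are submersions.

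Near $u$, the image of $\Gamma$ is a submanifold $\Sigma\subset M\times M$ of codimension $k=k(u)$. We have $k\ge1$ because $\dim SM=2n-1$. The fiber of $\Gamma$ through $u$ is a $(k-1)$-dimensional family of shortest geodesics from $x$ to $y$, which gives (i).

The tangent space $T\Sigma$ at $(x,y)$ projects onto both factors. So the spaces
\[
A_0=\{a:(a,0)\in T\Sigma\},\qquad B_0=\{b:(0,b)\in T\Sigma\}
\]
have dimension $n-k$. Since $d\circ\Gamma=\tau$, the restriction of $d$ to $\Sigma$ is smooth. Let $\ell$ be its differential at $(x,y)$, so that $\ell=0$ exactly when $\nabla\tau(u)=0$. By \eqref{eq:fv}, the inward tangents $(v,w)$ of every shortest geodesic from $x$ to $y$ satisfy
\begin{equation}\label{eq:ell}
\ell(a,b)=-\langle v,a\rangle-\langle w,b\rangle\qquad\text{for all }(a,b)\in T\Sigma .
\end{equation}
For $(a,b)\in T\Sigma$, the pair $(\exp_xa,\exp_yb)$ lies within $O(|a|^2+|b|^2)$ of $\Sigma$. As $d$ is Lipschitz, the expansion \eqref{eq:crease} holds on $A_0\times B_0$.

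\emph{We may assume that there are two shortest geodesics.} Suppose that the shortest geodesic from $x$ to $y$ were unique for all $u$ in an open subset of $O$. Then $k=1$ there, so $\Gamma$ is an immersion. Also $y$ is conjugate to $x$, as is every cut point reached by only one shortest geodesic.

Fix $x$, and consider the immersion $u\mapsto\gamma_u(\tau(u))$ of an open subset of $S_xM$ into $\Cut(x)$. In the direction of a Jacobi field that vanishes at both ends, its derivative is a multiple of $\dot\gamma_u(\tau(u))$, and this multiple is nonzero. So the unit field $\dot\gamma_u(\tau(u))$ is tangent to the image. By \eqref{eq:ell}, $d(x,\cdot)$ grows at unit rate along its integral curves. Following $\gamma_u$ and then such a curve gives a shortest path that continues past a cut point, which is impossible.

The set of $u$ with a unique shortest geodesic is thus nowhere dense, and we remove its closure from $O$. The new $O$ is still invariant under $\iota$.

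\emph{Suppose that $\ell$ vanishes on $A_0\times B_0$.} By \eqref{eq:ell}, every shortest geodesic from $x$ to $y$ has $v\in A_0^\perp$ and $w\in B_0^\perp$. Both of these spaces have dimension $k$.

Conversely, every unit $v\in A_0^\perp$ starts a shortest geodesic to $y$. For $k=1$ this holds because there are two such geodesics. For $k\ge2$, the fiber of $\Gamma$ contains an open subset of the unit sphere of $A_0^\perp$, so $\exp_x(rv)=y$ on the whole sphere by analyticity.

Since $T\Sigma$ projects onto $T_yM$, equation \eqref{eq:ell} expresses $w$ as an affine function $w_0+Tv$ of $v$. Comparing $v$ with $-v$ shows that $w_0$ and $Tv$ lie in $B_0^\perp$. It also shows that $Tv\ne0$, because distinct geodesics have distinct $w$. So $T$ maps $A_0^\perp$ onto $B_0^\perp$. From $|w_0+Tv|=|w_0-Tv|$ we get $w_0\perp Tv$ for all $v$, and so $w_0=0$.

Thus the geodesics with initial velocities $u$ and $-u$ have opposite inward tangents at $y$. Together they form a closed geodesic of length $2r$. Adding their two equations \eqref{eq:ell} gives $\ell=0$. In particular, this proves (ii).

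\emph{Proof of (iii).} If $\nabla\tau(u)\neq0$, the last argument shows that $\ell$ is nonzero on $A_0\times B_0$. Replacing $u$ by $\iota u$ if necessary, we may assume that it is nonzero on $\{0\}\times B_0$. This remains true for nearby $u'$. When $k\le n-2$, we can choose planes $A\subset A_0$ and $B\subset B_0$ with $\ell\ne0$ on $\{0\}\times B$. So every nearby $\Gamma(u')$ is a crease, and $\tau(u')$ takes all values near $r$.
\end{proof}

\subsubsection*{Proof of part (a)}

Blaschke manifolds have triplet-preserving embeddings by Theorem~\ref{thm:lip}. Now suppose that $M$ is analytic, that $n\ge3$, and that $M$ has no family of creases. We show that $M$ is Blaschke or a homotopy sphere. By Lemma~\ref{lem:structure}(iii),
\begin{equation}\label{eq:dichotomy}
\text{every $u\in O$ has }\nabla\tau(u)=0\text{ or }k(u)\ge n-1 .
\end{equation}

\textbf{Case 1: $\nabla\tau$ vanishes on a nonempty open set $O'\subset O$.}
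We may assume that $\tau=r$ and $k$ are constant on $O'$. By Lemma~\ref{lem:structure}(ii), the geodesic flow at time $2r$ is the identity on $O'$. By analyticity it is the identity on the connected manifold $SM$. So $\tau\le r$ everywhere, and all normal Jacobi fields are $2r$-periodic.

In particular, the segment $\gamma_u|_{[0,2r]}$ has nullity $n-1$ for every $u$. The index is lower semicontinuous, and the index plus the nullity is upper semicontinuous. So the index of this segment does not depend on $u$. By the Morse index theorem, it is the number of conjugate times in $(0,2r)$, counted with multiplicity.

We compute the index for $u\in O'$. Both $\gamma_u$ and $\gamma_{-u}$ are shortest paths up to time $r$. So there are no conjugate times in $(0,r)$ and, by periodicity, none in $(r,2r)$. The multiplicity at time $r$ is the dimension of the kernel of the differential of $u\mapsto(\gamma_u(0),\gamma_u(r))$. This map equals $\Gamma$ on $O'$, so the multiplicity is $k-1$. Hence the index is $k-1$.

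The map $u\mapsto(\gamma_u(0),\gamma_u(r))$ is analytic, so its rank is at most $2n-k$ on all of $SM$. The multiplicity at time $r$ is therefore at least $k-1$ for every $u$, and it accounts for the whole index. So no geodesic has a conjugate time in $(0,r)$.

Now let $u\in O$. If $\tau(u)<r$, then $k(u)=1$ by Lemma~\ref{lem:structure}(i), and $\nabla\tau(u)=0$ by \eqref{eq:dichotomy}. If $\tau(u)=r$, then $u$ maximizes $\tau$, and again $\nabla\tau(u)=0$. So $\tau$ takes finitely many values on the dense set $O$. Being continuous, it is constant, and $M$ is Blaschke.

\textbf{Case 2: $\nabla\tau\neq0$ on a dense subset of $O$.}
Since $k$ is locally constant, \eqref{eq:dichotomy} gives $k\ge n-1$ on $O$. So $\Gamma(O)$ and its closure $\Gamma(SM)$ have dimension at most $n+1$. The fiber of $\Gamma(SM)$ over $x$ is $\Cut(x)$. Hence for some $x$ the connected set $\Cut(x)$ has dimension at most one, and it is a finite graph.

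The exponential map shows that $M$ is obtained from this graph by attaching one $n$-cell. Since $n\ge3$, there are no cells of dimension $n-1$, so $H_{n-1}(M;\mathbb Z_2)=0$. By Poincar\'e duality,
\[
H^1(\Cut(x);\mathbb Z_2)=H^1(M;\mathbb Z_2)=0 .
\]
So the graph is a tree. Contracting it shows that $M$ is homotopy equivalent to $S^n$. \qed

\subsubsection*{Proof of part (b)}

First let $n\ge3$. The hypothesis and Lemma~\ref{lem:structure}(i) give $k\le n-2$ on $O$. The set $\tau(O)$ is definable and dense in $[\inj,\diam]$, so it misses only finitely many points of this interval. The critical values of $\tau$ on $O$ form a definable null set, which is finite.

By Lemmas~\ref{lem:structure}(iii) and~\ref{lem:disc}, $g_0'(r)=0$ for all but finitely many $r\in(\inj,\rad)$. By Lemma~\ref{lem:cont}, $g_0$ is constant on this interval. This gives collapse on $\cT_{\rm far}$.

Now let $M$ be a flat two-dimensional torus, so that $\rad=\diam$. We repeat the disc test with segments of fixed length. Let $x=0$, and let $y$ be an interior point of an edge of the Voronoi cell, other than the foot of the perpendicular from $0$. The distances $r=|y|$ obtained in this way cover all but finitely many points of $(\inj,\diam)$.

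There are two shortest geodesics from $x$ to $y$. They have $w_i=-u_i$, and $u_1-u_2$ is perpendicular to the edge. Define $x_i,y_i,\sigma,\sigma'$ as in Lemma~\ref{lem:disc}, but with $a$ and $b$ uniform on the centered segment of length $2\lambda$ parallel to the edge. Here $\lambda$ is small and fixed while $\delta\to0$.

The point $y+b-a$ still lies on the edge. Its distance $Y=|y+b-a|$ from $0$ has a density that is bounded below near $r$. Euclidean geometry and Lemma~\ref{lem:corner} give, for $i\ne j$,
\[
d(x_i,y_i)\le Y-2\delta+C(\lambda^2\delta+\delta^2),\qquad d(x_i,y_j)\ge Y-(2-4\kappa)\delta-C\delta^2 .
\]
For small $\lambda$, the argument for \eqref{eq:cross} gives $\cE(\sigma,\sigma')\ge c\delta\,(g_0(r+c)-g_0(r-c))$, where $c>0$ does not depend on $\delta$.

Next, $|a-\tilde a|$ has density at most $1/\lambda$. Each distance $d(x_i,\tilde x_j)$ is within $3\delta$ of $|a-\tilde a|$. By orthogonality, it is within $C\delta^{3/2}$ when $|a-\tilde a|\ge\sqrt\delta$. Applying \eqref{eq:shift} to the two ranges gives
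\[
\cE(\sigma,\sigma)\le C\delta f(2\sqrt\delta)+C\delta^{3/2}=o(\delta),
\]
and likewise for $\sigma'$. By \eqref{eq:cs}, $g_0$ is constant near $r$. Lemma~\ref{lem:cont} again shows that it is constant on $(\inj,\diam)$. \qed

\subsubsection*{Proof of part (c)}

Call $(x,y)$ a \emph{simple pair} if exactly two shortest geodesics join $x$ to $y$, and $y$ is conjugate to $x$ along neither. Near a simple pair, $d=\min(d_1,d_2)$ with $d_1,d_2$ smooth and $\nabla_y(d_1-d_2)=w_2-w_1\ne0$. So the nearby simple pairs form the hypersurface $\{d_1=d_2\}$. By the implicit function theorem and compactness of the set of shortest geodesics, this description persists under small changes of the metric. Hence the set $\mathcal G$ of metrics that have a simple pair with $w_1\ne-w_2$ is open.

For a metric in $\mathcal G$, choose planes $A\perp u_1-u_2$ and $B\perp w_1-w_2$ with $w_1+w_2\in B$. This is possible because $n\ge3$. The differentials of $d_1$ and $d_2$ agree on $A\times B$, and they are nonzero at $(0,w_1+w_2)$. So the pair is a crease. Moving $y$ within $\{d_1=d_2\}$ gives creases at all nearby distances. Thus every metric in $\mathcal G$ has a family of creases.

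It remains to show that $\mathcal G$ is dense. Given any metric, choose two points joined by distinct shortest geodesics $\gamma_1$ and $\gamma_2$. Let $\psi\ge0$ be a smooth function that vanishes exactly on $\gamma_1\cup\gamma_2$ and has positive definite transverse Hessian along a subinterval of each. Multiply the metric by $1+\varepsilon\psi$.

The two curves keep their length and no curve gets shorter. Any other shortest geodesic of the old metric gets strictly longer, so $\gamma_1$ and $\gamma_2$ are now the only ones. The index form along $\gamma_i$ increases by a positive multiple of $\int\operatorname{Hess}\psi(V,V)$. The old form was nonnegative, and its nonzero null vectors were Jacobi fields, which cannot vanish on an interval. So the new form is positive definite, and the pair is simple.

By the bumpy metric theorem \cite{Ano}, an arbitrarily small further perturbation has only finitely many closed geodesics below any given length. It still has a hypersurface of simple pairs. If all of them had $u_1=-u_2$ and $w_1=-w_2$, they would give infinitely many closed geodesics of bounded length. So, after exchanging $x$ and $y$ if necessary, the perturbed metric lies in $\mathcal G$. \qed

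\subsection{Proof of Proposition \ref{prop:trace}}

The RKHS $\cH$ of a Mat\'ern kernel is a Sobolev space $H^s(\R^p)$ with an equivalent norm. Apply Theorem~\ref{thm:exist} with an integer $m\ge s$. Using a retraction and a cutoff, extend $F|_X$ to a compactly supported $C^m$ map from $\R^p$ to $\ell^2$. Its coordinates $F_i$ satisfy
\[
\sum_i\|F_i\|_\cH^2\le C\sum_{|\alpha|\le m}\int\|\partial^\alpha F\|^2<\infty .
\]
Identify $\ell^2$ with $\cH$, and let $Lh=(\langle F_i,h\rangle_\cH)_i$. The reproducing property gives $L\phi(x)=F(x)$, and $\|L^\dagger L\|_{S_1}=\sum_i\|F_i\|_\cH^2$. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Take $F$ from Theorem~\ref{thm:exist} with $R=\infty$ and $m$ large, extended as in the last proof. Jackson's theorem approximates a $C^m$ function on a cube by a polynomial of degree $q$, with uniform error $O(q^{-m})$. The approximation is linear in the function, so the same bound holds for maps into $\ell^2$. Let $F_q$ be the approximation of $F$.

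Since $\Delta_F$ has the sign of $\Delta_\rho$ and $|\Delta_F|\ge|\Delta_\rho|$, the map $F_q$ is correct whenever $|\Delta_\rho|>Cq^{-m}$. Its misclassification probability is therefore $O(q^{-ma})$. Its values span at most $(q+1)^p$ dimensions. Taking $m\ge p/(a\eta)$ proves (a).

For (b), the map $F_q$ has the form $L\phi$ for the polynomial kernel of degree $q$. It misclassifies some triplet of $\cS$ with probability $O(|\cS|q^{-ma})$, which tends to zero when $m>3p/(a\eta)$.

The quantity $\Delta_{L\phi}$ is linear in $L^\dagger L$. So the classifiers are halfspaces in dimension at most $(q+1)^{2p}$. By the bound for consistent hypotheses \cite{BEHW}, with probability at least $1-1/|\cS|$, every one that is correct on $\cS$ has error
\[
O\big((q+1)^{2p}\log|\cS|/|\cS|\big)=O(|\cS|^{-1+\eta}).
\]
This proves (b). \qed

\subsection{Proof of Corollary \ref{cor:sym}}

Compact symmetric spaces of rank one are Blaschke, so Theorem~\ref{thm:lip} applies to them. Suppose that the rank is at least two. If $n=2$, then $M$ is a flat torus, and Theorem~\ref{thm:rough}(b) applies.

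If $n\ge3$, then $M$ is analytic, and each point $x$ lies on a totally geodesic flat torus of dimension at least two. This torus contains geodesics that are not closed, so $M$ is not Blaschke.

The geodesic symmetry at $x$ has at least four fixed points on the torus, and $x$ is isolated in its fixed set. By Smith's theorem \cite{Bre}, the fixed set of a smooth involution of a homotopy sphere has the mod $2$ homology of a sphere. If it has an isolated point, it consists of two points. So $M$ is not a homotopy sphere, and Theorem~\ref{thm:rough}(a) applies. \qed

\section{Discussion}\label{app:discussion}

The bounds of Tatli et al.\ \cite{TCM} compare a learned metric with the best metric in a Schatten ball, and they remain valid on every manifold considered here. Our results describe how good that best metric can be. For a smooth dissimilarity, a ball of finite radius contains a metric that answers every triplet correctly, with at least the true margin. For the manifolds in Theorem~\ref{thm:rough} that collapse, no ball contains a triplet-preserving metric, for any kernel.

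The earlier negative results cited above \cite{FLH,Li,HKM,Ven} fix a Gaussian or a power of the distance and use its explicit form. A learner can choose any increasing function, and Theorem~\ref{thm:exist} shows that this freedom removes the obstruction due to curvature. Lemma~\ref{lem:disc} therefore has to work with monotonicity alone, which enters through \eqref{eq:shift}.

The exception for spheres in Theorem~\ref{thm:rough}(a) comes from the same lemma, which needs two directions along the cut locus. Case 2 of the proof shows that the exception is narrow. If an analytic sphere of dimension $n\ge3$ is not Blaschke and has a triplet-preserving embedding, then the cut locus of some point is a tree. Moreover, almost every geodesic reaches its cut point within an $(n-2)$-parameter family of shortest paths. We do not know whether such a sphere exists. By Theorem~\ref{thm:lip}, its embedding could not be Lipschitz.

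\end{document}
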